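\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\est}{\mathsf{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Relating Arbitrary Batch Schedules to Momentum Parameters:\\
Near-Optimal Variance Reduction for Every Schedule and Batch Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A variance reduction method runs on a schedule: step $t$ reads $b_t$ components of a finite sum, and a checkpoint ($b_t=\infty$) reads all of them. For the composite general convex problem, we determine the best possible convergence rate on every schedule, up to logarithmic factors. Define momentum parameters by $\alpha_1=1$ and
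\[
\alpha_t^2=\min_{1\le s<t}\Big\{\alpha_s^2+\alpha_s\sqrt{1+b_{s+1}+\dots+b_{t-1}}\Big\}.
\]
The minimax error after $T$ steps is $\widetilde\Theta(LR^2/\alpha_T^2)$, where $L$ is the smoothness constant and $R$ bounds the initial distance. The lower bound holds for all randomized algorithms, even if they know the schedule and the horizon. The upper bound is attained on all schedules and at all times by one multilevel accelerated method that knows neither. We also determine which schedule to use. If a batch of size $b$ costs $c(b)$, with $c(b)$ nondecreasing and $c(b)/b$ nonincreasing, then the optimal cost of an $\epsilon$-accurate solution for $n$ components is
$\widetilde\Theta\big(c(n)+\sqrt{LR^2/\epsilon}\,\max_{b\le n}c(b)/\sqrt b\big)$.
For $c(b)=b^\gamma$ with $0<\gamma<1$ and small $\epsilon$, this improves by a power of $n$ on every method that combines one mini-batch size with full gradients.
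\end{abstract}

\noindent\textbf{Keywords:} finite-sum optimization, variance reduction, acceleration, batch schedules, lower bounds

\noindent\textbf{Mathematics Subject Classification:} 90C06, 90C15, 90C25, 68Q25

\section{Introduction}

This article studies the problem
\begin{equation}\label{problem}
\min_{x\in\mathbb R^d}F(x):=f(x)+l(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
in which each $f_i$ is convex and smooth and $l$ is a known convex function. Variance reduction (VR) methods solve \eqref{problem} by mixing cheap sampled gradients with occasional full gradients, computed at checkpoints.

A VR method usually comes with its own timetable. SVRG \cite{JZ} and Katyusha \cite{AZ} space their checkpoints evenly, while SVRG\textsuperscript{++} \cite{AZY} doubles the spacing. Varag \cite{LLZ} doubles it up to a threshold, and L-SVRG \cite{KHR} tosses a coin. With even spacing, VRADA \cite{SJM} needs $\cO(n\log\log n+\sqrt{n/\epsilon})$ component gradients, close to the lower bound $\Omega(n+\sqrt{n/\epsilon})$ of Woodworth and Srebro \cite{WS}.

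Liu, Guo and Han \cite{LGH} made the timetable a variable. They tie the checkpoint probability $p_t$ to the momentum parameter. For $\theta\in[0,1]$ and mini-batch size $b$, they obtain the $n$-independent rate $\cO(T^{-1-\theta})$ with $p_t=\cO(t^{\theta-1}/b+1/t)$. In their framework stronger acceleration must be paid for by more variance reduction. Their correspondence is a sufficient condition for one algorithm and one family of schedules. It leads to the question answered here:
\begin{quote}
Given an arbitrary sequence of batch sizes and checkpoints, how much acceleration does it permit?
\end{quote}

Earlier results address totals or particular timetables. Mahdavi and Jin \cite{MJ} obtained the rate $\cO(1/T)$ from $\cO(\log T)$ full gradients, and the optimality of such combinations is raised in \cite[Section 7.5]{Mah}. The bound of \cite{WS} depends on the total number of component gradients. The general bounds for graph oracle models \cite{WWSMS} depend on the size and depth of the computation. Such totals cannot answer our question: we shall see that moving the same checkpoints changes the optimal rate from $T^{-1/2}$ to $T^{-5/4}$. Costs other than the gradient count have been studied for parallel stochastic optimization \cite{TR}, for nonconvex finite sums \cite{TGR}, and for oracles of mixed fidelity \cite{GL}. We know of no earlier characterization for general schedules, or general batch costs, for problem \eqref{problem}.

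Our contributions are the following.
\begin{itemize}
\item We give a recursion that turns any schedule into momentum parameters $\alpha_t$, and prove that the minimax error is $\widetilde\Theta(LR^2/\alpha_T^2)$ (Theorems \ref{thm:upper} and \ref{thm:lower}). One method attains it without knowing future batch sizes.
\item We determine the optimal total cost, up to logarithmic factors, for every nondecreasing batch cost with nonincreasing cost per sample (Theorem \ref{thm:cost}). This lower bound allows batch sizes to be chosen adaptively.
\item For the cost $b^\gamma$ with $0<\gamma<1$, we prove that the usual design with one mini-batch size and full gradients is polynomially suboptimal (Corollary \ref{cor:power}). We also show that, with unit batches, sustaining the rate $\cO(1/T)$ at all times requires $\Omega(\log T)$ checkpoints (Corollary \ref{cor:anytime}).
\end{itemize}

Several ingredients have precedents. The method uses the Katyusha momentum \cite{AZ} and a telescoping estimator as in multilevel Monte Carlo \cite{Giles} and nested VR for nonconvex problems \cite{ZXG}. It also pulls the proximal center towards a snapshot, as in \cite{AM}. For evenly spaced checkpoints our recursion reduces, up to constants, to that of VRADA. The lower bounds use randomly rotated chains whose links are revealed with small probability \cite{WS,ACD}. Hiding information densely across components is used for nonconvex lower bounds in \cite{PTJ}.

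Section \ref{sec:notation} defines the model and Section \ref{sec:method} describes the method. Section \ref{sec:results} states and discusses the results, and Section \ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Notations and Assumptions}\label{sec:notation}

Norms are Euclidean, logarithms are to base $2$, $[n]=\{1,\dots,n\}$, and $a_+=\max\{a,0\}$. The largest $k$ such that $2^k$ divides $m$ is denoted by $\nu(m)$. The symbol $\widetilde\Theta$ hides logarithms of the inverse relative accuracy. We assume:

\medskip
\noindent\textbf{A1} Problem \eqref{problem} has a solution $x^*$ with $\|x^*\|\le R$.

\noindent\textbf{A2} Each $f_i:\mathbb R^d\to\mathbb R$ is convex and has an $L$-Lipschitz gradient.

\noindent\textbf{A3} The function $l$ is proper, closed and convex, and its proximal operator is available.
\medskip

We write
\[
G(u)=F(u)-F(x^*),\qquad D(u,x)=f(u)-f(x)-\ip{\nabla f(x)}{u-x}.
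\]
A random point $u$ is $\epsilon$-accurate if $\E G(u)\le\epsilon$.

An algorithm works in \emph{steps}. In each step it names some indices and some points, using earlier answers and its own randomness. It then receives $(f_i(x),\nabla f_i(x))$ for every named index $i$ and point $x$. No linear span assumption is made.

A \emph{schedule} is a sequence $b_t\in\mathbb N^+\cup\{\infty\}$, and step $t$ may name at most $b_t$ indices. An index named again in a later step is counted again. A step with $b_t=\infty$ is a \emph{checkpoint}. As in SVRG, we take $b_1=\infty$. For $s<t$ let $B(s,t)=\sum_{s<r<t}b_r$. The \emph{momentum parameters} of the schedule are the positive numbers
\begin{equation}\label{recursion}
\alpha_1=1,\qquad \alpha_t^2=\min_{1\le s<t}\Big\{\alpha_s^2+\alpha_s\sqrt{1+B(s,t)}\Big\}.
\end{equation}
Rates on a schedule are worst case over $n$ and $d$, like the rate in \cite{LGH}. In Theorem \ref{thm:cost} and Corollary \ref{cor:power}, $n$ is fixed.

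\section{The Multilevel Acceleration Framework}\label{sec:method}

For two points $u,u'$, let $\est(u,u')$ denote the mean of $\nabla f_i(u)-\nabla f_i(u')$ over independent uniform indices. These indices may be collected over several steps. If one of the steps is a checkpoint, we use the exact difference $\nabla f(u)-\nabla f(u')$ instead.

Algorithm \ref{alg:stage} runs for $N=2^H$ iterations. At level $k$ the integers are divided into blocks $\{a2^k+1,\dots,(a+1)2^k\}$, and $I_k(j)$ is the block containing $j$. Each level has an anchor $w^k$ and a center $v^k$. For $k\ge1$ they are averages over the block two places before the current one. Thus $w_j^k$, $w_j^{k+1}$ and $v_j^k$ are constant on $I_k(j)$, and they are known before the preceding block $I_k(j)-2^k$ begins. One estimate $\est(w_j^k,w_j^{k+1})$ serves the whole block. On the first block both anchors equal $y_0$, and the estimate is zero.

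\begin{algorithm}[ht]
\caption{One stage}\label{alg:stage}
\begin{algorithmic}
\REQUIRE $y_0\in\operatorname{dom}l$, an estimate $\hat g$ of $\nabla f(y_0)$, weights $\pi_0\ge\dots\ge\pi_H>0$ with sum $1$
\STATE $N=2^H$, \ $\Lambda=\sum_{k=0}^H2^k\pi_k$, \ $\tau=128\Lambda/N$, \ $(y_i,z_i)=(y_0,0)$ for $i\le0$
\FOR{$j=1,\dots,N$}
\STATE $(w_j^0,v_j^0)=(y_{j-1},z_{j-1})$
\STATE $(w_j^k,v_j^k)=$ the mean of $(y_i,z_i)$ over $i\in I_k(j)-2^{k+1}$, for $k\in[H]$
\STATE $\bar w_j=\sum_k\pi_kw_j^k$, \quad $\bar v_j=\sum_k\pi_kv_j^k$, \quad $x_j=\tau\bar v_j+(1-\tau)\bar w_j$
\STATE $g_j=\hat g+\est(x_j,w_j^1)+\sum_{k=1}^{H-1}\est(w_j^k,w_j^{k+1})$
\STATE $z_j=\arg\min_z\{\ip{g_j}{z}+l(z)+L\tau\|z-\bar v_j\|^2\}$
\STATE $y_j=\tau z_j+(1-\tau)\bar w_j$
\ENDFOR
\RETURN $\bar y=N^{-1}\sum_{j=1}^Ny_j$
\end{algorithmic}
\end{algorithm}

We call $\est(x_j,w_j^1)$ the estimate of level $0$, and $\est(w_j^k,w_j^{k+1})$ the estimate of level $k$. The anchors control the variance of these estimates. The centers solve a second problem: an estimate that is used for many iterations becomes correlated with the iterates.

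To follow a given schedule, we use $\alpha_t$ as a clock. \emph{Tick} $i$ consists of the steps $t$ with $16i\le\alpha_t<16(i+1)$. Since $\alpha_t$ depends only on earlier batch sizes, the tick of a step is known before the step is taken. Algorithm \ref{alg:full} performs one iteration per tick, with the weights
\begin{equation}\label{weights}
\pi_k=2^{-k-1}\ \ (k<H),\qquad\pi_H=2^{-H},\qquad\text{so that}\quad\Lambda=(H+2)/2.
\end{equation}
Its coupling coefficient $\tau$ is of order $(\log\alpha_t)/\alpha_t$. This parallels the choice $\tau_t=1/\alpha_t$ in \cite{LGH}.

\begin{algorithm}[ht]
\caption{The method for an arbitrary schedule}\label{alg:full}
\begin{algorithmic}
\STATE Compute $\nabla f(0)$ in step $1$.
\STATE Set $o_{-1}=0$ and $o_0=\dots=o_{10}=\arg\min_x\{\ip{\nabla f(0)}{x}+l(x)+\frac L2\|x\|^2\}$.
\FOR{$H=11,12,\dots$}
\STATE $\hat g=\nabla f(0)+\sum_{h=0}^{H-2}\est(o_h,o_{h-1})$, where term $h$ uses all samples of ticks $2^{h+1},\dots,2^H-1$.
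\STATE Run Algorithm \ref{alg:stage} from $y_0=o_{H-2}$ with weights \eqref{weights}, during ticks $2^H,\dots,2^{H+1}-1$.
\STATE \quad Level $0$ uses all samples of the current tick.
\STATE \quad Level $k\ge1$ uses all samples of the preceding block of $2^k$ ticks.
\STATE Call the result $o_H$.
\ENDFOR
\ENSURE after step $T$, $\hat x_T=o_H$ for the largest $H\ge0$ with $2^{H+5}\le\alpha_T$, or $o_0$ if there is none
\end{algorithmic}
\end{algorithm}

\section{Main Results and Related Discussions}\label{sec:results}

The first lemma says that every window of ticks contains enough samples, however irregular the schedule is.

\begin{lemma}\label{lem:clock}
The sequence $\alpha_t$ is nondecreasing and unbounded. For integers $1\le i<j$, the batch sizes in ticks $i,\dots,j-1$ sum to at least
\[
128\,(j^2-i^2)^2/i^2\ \ge\ 512\,(j-i)^2.
\]
\end{lemma}

The second lemma shows that this supply suffices for acceleration.

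\begin{lemma}\label{lem:stage}
In Algorithm \ref{alg:stage}, let $\tau\le1/2$. Suppose that each estimate of level $k$ is exact, or uses a deterministic number $m\ge8/(\pi_k\pi_{k+1})$ of indices drawn after its two arguments and its center $v_j^k$ are determined. Different estimates may share indices. Then
\[
\E G(\bar y)\le\frac1{128}\Big(3\,\E G(y_0)+3L\tau^2R^2+\frac{4N^2}{L\Lambda^2}\,\E\|\hat g-\nabla f(y_0)\|^2\Big).
\]
\end{lemma}

Our main result consists of the next two theorems.

\begin{theorem}\label{thm:upper}
Under A1--A3, for every schedule and every $T\ge1$, Algorithm \ref{alg:full} satisfies
\[
\E G(\hat x_T)\le 2^{24}\,\frac{LR^2\log^2(2\alpha_T)}{\alpha_T^2}.
\]
Step $t$ uses at most $3\log(2\alpha_t)$ points, chosen without knowledge of $b_t,b_{t+1},\dots$.
\end{theorem}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. For every schedule and all $T,P\in\mathbb N^+$, there are $n$ and $d$ such that every randomized algorithm with $T$ steps and at most $P$ points per step has
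\[
\E G(\hat x)\ge c_0\,\frac{LR^2}{\alpha_T^2\log^2(2\alpha_T)}
\]
on some instance satisfying A1--A3 with $l\equiv0$. The algorithm may depend on the whole schedule and on $T$.
\end{theorem}

By \eqref{recursion}, $(\alpha_t)$ is the largest positive sequence with $\alpha_1=1$ that satisfies
\begin{equation}\label{window}
\alpha_t^2-\alpha_s^2\le\alpha_s\sqrt{1+B(s,t)}\qquad\text{for all }s<t.
\end{equation}
The case $s=t-1$ is the familiar limit on the growth of Nesterov's momentum. The other cases give the number of samples that each period of growth consumes. The theorems show that, up to logarithmic factors, these are the only constraints on the rate. If the schedule is generated by independent coin tosses, Theorem \ref{thm:upper} applies conditionally on the tosses. We give three illustrations.

First, let the first $T$ steps contain $K$ checkpoints and otherwise have batch size $b$. Inequality \eqref{window} gives $\alpha_t\le\alpha_s+\frac12\sqrt{1+B(s,t)}$. Summing between checkpoints and using the Cauchy--Schwarz inequality yields $\alpha_T\le1+\frac12\sqrt{bKT}$. Up to logarithmic factors, the rate $T^{-1-\theta}$ therefore needs $T^\theta/b$ checkpoints, which matches the number spent in \cite{LGH}.

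Second, the position of the checkpoints matters. For unit batches, the minimum in \eqref{recursion} is attained at the last checkpoint $s<t$, by subadditivity of the square root. Hence $\alpha_t^2=\alpha_s^2+\alpha_s\sqrt{t-s}$. Take $T^{1/4}$ checkpoints in addition to the first step. The optimal rate is $\widetilde\Theta(T^{-1/2})$ if they come last, $\widetilde\Theta(T^{-3/4})$ if they come first, and $\widetilde\Theta(T^{-5/4})$ if they are evenly spaced.

Third, intermediate batches can replace almost all checkpoints. Let $b_t=\infty$ when $t$ is a power of two, and $b_t=4^{\nu(t)}$ otherwise. If $B(s,t)$ is finite, then $t\le2s$ and $\sqrt{1+B(s,t)}\ge(t-s)/2$. Induction in \eqref{recursion} gives $\alpha_t\ge t/6$. The rate is thus $\widetilde\Theta(T^{-2})$, although there are only $\cO(\log T)$ checkpoints and every second step reads a single component.

When the gaps between checkpoints grow quickly, our lower bound loses no logarithm. This gives a sharp result at the endpoint $\theta=0$.

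\begin{corollary}\label{cor:anytime}
Fix a schedule with $b_t\in\{1,\infty\}$. Suppose that for every $T$ some algorithm with boundedly many points per step has error at most $C_1LR^2/T$ on all instances after $T$ steps. Then the first $T$ steps contain $\Omega(\log T)$ checkpoints, with a constant depending only on $C_1$.
\end{corollary}

\begin{proof}
Let $1=t_0<t_1<\cdots$ be the checkpoints, with $t_j=\infty$ if they run out. Fix a large integer $Z\ge4096$. It suffices to show that $t_j\le Z^j$ for all $j$. Suppose that $J$ is the first index for which this fails, and put $T=Z^J$. Apply Lemma \ref{lem:jumps} of Appendix \ref{app:lower} to $t_0,\dots,t_{J-1},T$, with $a_0=1$ and $a_j=Z^{j-1/2}$ for $j\ge1$. The $j$th gap contains at most $Z^j\le a_j^2/a_{j-1}$ samples. The error is therefore at least $c_0\sqrt Z\,LR^2/T$, a contradiction when $c_0\sqrt Z>C_1$.
\end{proof}

For a horizon fixed in advance, $\cO(\log\log T)$ checkpoints suffice by \cite[Theorem 1]{SJM}. Not knowing the horizon thus increases the required number of checkpoints exponentially.

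We now let the algorithm choose its batch sizes, possibly adaptively. A \emph{batch cost} is a nondecreasing function $c:[n]\to(0,\infty)$ such that $c(b)/b$ is nonincreasing. A step with $b$ indices and at most two points costs $c(b)$. Let $C_{\rm comp}$ be the least worst-case expected cost of an algorithm that returns an $\epsilon$-accurate point on all instances with $n$ components.

\begin{theorem}\label{thm:cost}
Let $Q=LR^2/\epsilon>16$ and $\kappa=\max_{b\in[n]}c(b)/\sqrt b$. For every batch cost,
\[
C_{\rm comp}=\Omega\big(c(n)+\kappa\sqrt Q\big)\qquad\text{and}\qquad
C_{\rm comp}=\cO\big(c(n)\log Q+\kappa\sqrt Q\log^2Q\big),
\]
with absolute constants.
\end{theorem}

For $c(b)=b$ this recovers the known complexity $\widetilde\Theta(n+\sqrt{nQ})$. Sublinear costs arise from parallelism. For example, if worker $j$ of a large pool needs time $j^\gamma$ per component, with $0<\gamma<1$, then a synchronous batch of size $b$ takes time $\Theta_\gamma(b^\gamma)$.

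\begin{corollary}\label{cor:power}
Let $c(b)=b^\gamma$ with $0<\gamma<1$, and let $Q>16$.
\begin{enumerate}
\item[(i)] We have $C_{\rm comp}=\widetilde\Theta(n^\gamma+n^{(\gamma-1/2)_+}\sqrt Q)$. If $\gamma\ne1/2$, then
$C_{\rm comp}=\cO_\gamma(n^\gamma\log Q+n^{(\gamma-1/2)_+}\sqrt Q)$.
\item[(ii)] For any $b\in[n]$, an algorithm whose steps all have size $b$ or $n$ needs expected cost $\Omega(n^{\gamma^2/(1+\gamma)}\sqrt Q)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The first claim is Theorem \ref{thm:cost}. For the second, put $\zeta=|2\gamma-1|/4$. Let $k^*=0$ if $\gamma<1/2$, and $k^*=\lceil\frac12\log n\rceil$ otherwise. Take $\pi_k=2^{-k-1-\zeta|k-k^*|}$ for $k\in[H]$, and give the remaining weight to $\pi_0$. These weights are nonincreasing, and $\Lambda\le\bar\Lambda$ for a constant $\bar\Lambda$ depending only on $\gamma$.

Run Algorithm \ref{alg:stage} for successive $H$, beginning from $o_0$ with the least $H$ such that $2^H\ge256\bar\Lambda$. Start each later stage from the previous output, and always use an exact $\hat g$. Compute each estimate of level $k$ in one step of size $\min\{m_k,n\}$, where
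\[
m_k=\lceil8/(\pi_k\pi_{k+1})\rceil=\cO(4^{k+\zeta|k-k^*|}).
\]
A step of size $n$ gives the exact difference. Since $G(o_0)\le LR^2/2$, Lemma \ref{lem:stage} and induction give error $\cO_\gamma(LR^24^{-H})$ after stage $H$. That stage costs at most $n^\gamma+2^H\sum_k2^{-k}\min\{m_k,n\}^\gamma$. The $k$th summand is $\cO(n^{(\gamma-1/2)_+}2^{-2\zeta|k-k^*|})$. Summing over $k$ and over the stages proves the claim.

(ii) The function $\tilde c(h)=\min\{b^\gamma\max\{1,h/b\},\,n^\gamma\}$ is a batch cost that agrees with $c$ at $b$ and $n$. Apply Theorem \ref{thm:cost} to $\tilde c$. Taking $h=1$ and $h=\lceil b(n/b)^\gamma\rceil$ shows that
\[
\max_h\frac{\tilde c(h)}{\sqrt h}\ge\max\Big\{b^\gamma,\ \frac{n^{\gamma/2}b^{(\gamma-1)/2}}{\sqrt2}\Big\}\ge\frac{n^{\gamma^2/(1+\gamma)}}{\sqrt2}.\qedhere
\]
\end{proof}

The exponent in (ii) exceeds $(\gamma-1/2)_+$ for every $\gamma\in(0,1)$. Part (ii) covers Katyusha, VRADA and the method of \cite{LGH}, with any fixed mini-batch size and any rule for checkpoints. For $c(b)=\sqrt b$ they need cost $\Omega(n^{1/6}\sqrt Q)$, whereas the optimum is $\widetilde\Theta(\sqrt n+\sqrt Q)$.

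\section{Conclusion}\label{sec:conclusion}

The link between momentum and variance reduction observed in \cite{LGH} is a property of problem \eqref{problem} itself. The inequalities \eqref{window} describe it for all schedules and all algorithms, and the method that attains them also gives near-optimal complexity for every batch cost.

Some gaps remain. Theorems \ref{thm:upper} and \ref{thm:lower} differ by a factor of order $\log^4(2\alpha_T)$. Algorithm \ref{alg:full} evaluates each sample at logarithmically many points, restarts, and returns averages, so it is not a last-iterate single-loop method. Its constants are large, and we make no claim about practical performance. The lower bounds concern high dimension.

\appendix

\section{Proof of Lemma \ref{lem:clock}}

In the minimum defining $\alpha_t^2$, the term $s=t-1$ exceeds $\alpha_{t-1}^2$. Every other term is at least the corresponding term for $\alpha_{t-1}^2$. This proves monotonicity. Since $1+B(s,t)\ge t-s$ and $\alpha_s\ge1$, induction gives $\alpha_t^2\ge\min_s\{\sqrt s+\sqrt{t-s}\}\ge\sqrt t$.

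Let $s$ be the last step with $\alpha_s<16i$, and $t$ the first with $\alpha_t\ge16j$. The steps strictly between them form ticks $i,\dots,j-1$. By \eqref{window},
\[
1+B(s,t)\ge\frac{(\alpha_t^2-\alpha_s^2)^2}{\alpha_s^2}\ge\frac{256(j^2-i^2)^2}{i^2}.
\]
The right side exceeds $2$, so $B(s,t)$ is at least half of it. The last inequality of the lemma follows from $j+i\ge2i$. \qed

\section{Bounding the Variance and Proof of Lemma \ref{lem:stage}}

Let $V(u,u')=\frac1n\sum_i\|\nabla f_i(u)-\nabla f_i(u')\|^2$. Convexity and smoothness give $V(u,x)\le2LD(u,x)$ \cite[Theorem 2.1.5]{Nes}. Hence $V(u,u')\le4L(D(u,x)+D(u',x))$ for every $x$. The error $\xi$ of an estimate $\est(u,u')$ with $m$ fresh indices has conditional mean zero, and
\begin{equation}\label{variance}
\E\|\xi\|^2\le\frac{\E V(u,u')}m\le\frac{4L}m\,\E[D(u,x)+D(u',x)].
\end{equation}
The bound on $V$ holds pointwise, so $x$ in \eqref{variance} may depend on the indices.

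\paragraph{One iteration.}
Fix $j$, drop it from the anchors and centers, and put $D_k=D(w^k,x_j)$. The function $\mathsf m(u)=F(u)-D(u,x_j)$ is the sum of $l$ and an affine function, and $\mathsf m(x^*)\le F(x^*)$. Since $y_j-x_j=\tau(z_j-\bar v)$, smoothness and convexity give
\[
F(y_j)\le\tau\mathsf m(z_j)+(1-\tau)\sum_k\pi_k\big(F(w^k)-D_k\big)+\frac{L\tau^2}2\sum_k\pi_k\|z_j-v^k\|^2.
\]
The point $z_j$ also minimizes $\ip{g_j}{z}+l(z)+L\tau\sum_k\pi_k\|z-v^k\|^2$, which is $2L\tau$-strongly convex. Therefore
\[
\ip{g_j}{z_j-x^*}+l(z_j)-l(x^*)\le L\tau\Big(\sum_k\pi_k\big(\|v^k-x^*\|^2-\|z_j-v^k\|^2\big)-\|z_j-x^*\|^2\Big).
\]
Combining the two inequalities yields
\begin{align}
G(y_j)+L\tau^2\|z_j-x^*\|^2
&\le\sum_k\pi_k\big[(1-\tau)G(w^k)+L\tau^2\|v^k-x^*\|^2\big]\notag\\
&\quad-\sum_k\pi_k\Big[(1-\tau)D_k+\frac{L\tau^2}2\|z_j-v^k\|^2\Big]
+\tau\ip{\nabla f(x_j)-g_j}{z_j-x^*}.\label{onestep}
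\end{align}

Since $w^H=y_0$, we have $\nabla f(x_j)-g_j=\nabla f(y_0)-\hat g+\sum_{k<H}\xi_k$, where $\xi_k$ is the error at level $k$. The center $v^k$ is determined before the indices of $\xi_k$ are drawn, so $\E\ip{\xi_k}{v^k-x^*}=0$. By Young's inequality,
\[
\tau\,\E\ip{\xi_k}{z_j-x^*}\le\frac{L\tau^2\pi_k}2\E\|z_j-v^k\|^2+\frac{\E\|\xi_k\|^2}{2L\pi_k}.
\]
Apply \eqref{variance} with $x=x_j$ and $m\ge8/(\pi_k\pi_{k+1})$. At level $0$ the first argument is $x_j$ itself, and $D(x_j,x_j)=0\le D_0$. We obtain
\[
\sum_{k<H}\frac{\E\|\xi_k\|^2}{2L\pi_k}\le\sum_{k<H}\frac{\pi_{k+1}}4\E(D_k+D_{k+1})\le\frac12\sum_{k\le H}\pi_k\E D_k.
\]
As $\tau\le1/2$, the negative sum in \eqref{onestep} absorbs all the errors $\xi_k$.

Put
\[
\Phi_i=\E[G(y_i)+L\tau^2\|z_i-x^*\|^2],\qquad\Psi_i=\Phi_i-\tau\E G(y_i),\qquad\sigma^2=\E\|\hat g-\nabla f(y_0)\|^2/L.
\]
Then $0\le\Psi_i\le\Phi_i$. Let $J_0(j)=\{j-1\}$ and $J_k(j)=I_k(j)-2^{k+1}$ for $k\ge1$. Jensen's inequality for the averages, and the Cauchy--Schwarz inequality for the error in $\hat g$, give
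\begin{equation}\label{renewal}
\Phi_j\le\sum_k\pi_k2^{-k}\sum_{i\in J_k(j)}\Psi_i+\sigma\mu,\qquad\text{where }\mu=\max_{j\in[N]}\sqrt{\Phi_j}.
\end{equation}

\paragraph{Bounding $\mu$.}
We claim that $\Phi_j\le\Phi_0+\sigma\mu(j+2N)/\Lambda$ for $-2N<j\le N$. This is clear for $j\le0$. For $j\ge1$, every $i\in J_k(j)$ satisfies $-2N<i\le j-2^k$. The claim then follows from \eqref{renewal} by induction, because $\sum_k\pi_k2^k=\Lambda$. With $\bar\sigma=N\sigma/\Lambda$ we get $\mu^2\le\Phi_0+3\bar\sigma\mu$, and hence $\mu\le\sqrt{\Phi_0}+3\bar\sigma$.

\paragraph{Summation.}
Sum \eqref{renewal} over $j\in[N]$. At level $k$, each $\Psi_i$ receives total weight at most $\pi_k$, and at most $2^{k+1}$ nonpositive indices occur. Thus
\[
\tau\sum_{j=1}^N\E G(y_j)=\sum_{j=1}^N(\Phi_j-\Psi_j)\le2\Lambda\Phi_0+\Lambda\bar\sigma\mu\le\Lambda(3\Phi_0+4\bar\sigma^2).
\]
Divide by $\tau N=128\Lambda$. Convexity of $G$ and $\Phi_0\le\E G(y_0)+L\tau^2R^2$ finish the proof. \qed

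\section{Proof of Theorem \ref{thm:upper}}

Let $\Gamma_h=2^{12}LR^2(h+2)^24^{-h}$. We prove by induction that $\E G(o_h)\le\Gamma_h$ for $h\ge0$. One proximal gradient step gives $G(o_0)\le LR^2/2$ \cite[Theorem 3.1]{BT}, which covers $h\le10$.

Let $H\ge11$. Then $\tau=64(H+2)2^{-H}\le1/2$ and $L\tau^2R^2=\Gamma_H$. By Lemma \ref{lem:clock}, a block of $2^k$ ticks supplies at least $512\cdot4^k\ge8/(\pi_k\pi_{k+1})$ samples. So Lemma \ref{lem:stage} applies, and it remains to bound the error in $\hat g$.

Optimality of $x^*$ gives $D(u,x^*)\le G(u)$. Also $D(o_{-1},x^*)\le LR^2/2\le\Gamma_{-1}$. For $0\le h\le H-2$, the induction hypothesis therefore implies
\[
\E[D(o_h,x^*)+D(o_{h-1},x^*)]\le\Gamma_h+\Gamma_{h-1}\le5\cdot4^{H-h}\Gamma_H.
\]
Both points are known before tick $2^{h+1}$. By Lemma \ref{lem:clock} with $i=2^{h+1}$ and $j=2^H\ge2i$, term $h$ of $\hat g$ uses at least $18\cdot16^H4^{-h}$ samples. By \eqref{variance} with $x=x^*$, its mean square error is at most $\frac54L\Gamma_H4^{-H}$. The triangle inequality in $L^2$ gives
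\[
\E\|\hat g-\nabla f(o_{H-2})\|^2\le\tfrac54LH^2\Gamma_H4^{-H}.
\]
Since $\Gamma_{H-2}\le16\Gamma_H$ and $\Lambda\ge H/2$, Lemma \ref{lem:stage} yields
\[
\E G(o_H)\le\frac{48+3+20}{128}\,\Gamma_H\le\Gamma_H.
\]

If $\alpha_T\ge32$, the output stage is complete before step $T$. It satisfies $2^H>\alpha_T/64$ and $H+2\le\log\alpha_T$, which gives the stated bound. If $\alpha_T<32$, the bound on $G(o_0)$ suffices.

Finally, a step of stage $H$ uses the points $o_{-1},\dots,o_{H-1}$, the points $x_j$ and $w_j^1$, and two anchors for the next block at each level $1,\dots,H-1$. These are at most $3H+1\le3\log(2\alpha_t)$ points. Steps before stage $11$ use only $0$ and $o_0$. \qed

\section{The Hard Instances}\label{app:chain}

A \emph{chain} has levels $\Delta_0>\dots>\Delta_M>\Delta_{M+1}=0$. Link $k\in[M+1]$ has drop $\delta_k=\Delta_{k-1}-\Delta_k$ and a hardness $h_k\ge1$. Each link $k\le M$ is of one of two types.
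\begin{itemize}
\item A \emph{sparse} link has one hidden vector $u_k$ and a uniformly random set $S_k\subset[n]$ of size $n/h_k$. Put $h_k'=h_k$, $\lambda_{k,i}=h_k\mathbf 1\{i\in S_k\}$ and $u_k^i=u_k$.
\item A \emph{dense} link has a capacity $\beta_k$ and hidden vectors $u_{k,0},\dots,u_{k,h_k-1}$, where $h_k$ divides $n$. Put $h_k'=1$, $\lambda_{k,i}=1$, $u_k=h_k^{-1/2}\sum_au_{k,a}$ and $u_k^i=\sqrt{h_k}\,u_{k,\,i\bmod h_k}$.
\end{itemize}
Link $M+1$ has no hidden vector, and $h_{M+1}=h'_{M+1}=\lambda_{M+1,i}=1$. The hidden vectors form a uniformly random orthonormal system in $\mathbb R^d$. The sets $S_k$ are independent of each other and of the vectors. We require a number $\rho$ such that
\begin{equation}\label{conditions}
\sum_{k=1}^{M+1}\frac{h_k'\Delta_{k-1}^2+h_k\Delta_k^2}{\delta_k}\le\rho^2,
\qquad h_k\ge\frac{8\rho\sqrt{\beta_k\delta_k}}{\delta_{k+1}}\quad\text{for each dense link}.
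\end{equation}

\paragraph{The functions.}
For $k\in[M]$ let $r_k^2=\Delta_k^2(h_k/\delta_k+h'_{k+1}/\delta_{k+1})$. Define
\[
e_{k,i}(x)=\frac{\Delta_{k-1}}{r_{k-1}}\ip{u_{k-1}}x-\frac{\Delta_k}{r_k}\ip{u_k^i}x,
\qquad
\phi_i(x)=\sum_{k=1}^{M+1}\frac{\lambda_{k,i}}{\delta_k}\Big(e_{k,i}(x)-\frac{\delta_k}2\Big)_+^2.
\]
For $k=1$ the first term of $e_{k,i}$ is replaced by the constant $\Delta_0$. For $k=M+1$ the second term is absent.

Let $\Pi_k$ be the projection onto the span of the hidden vectors of link $k$. The second derivative of $\phi_i$ in a direction $y$ is at most
\[
4\sum_{k=1}^M\frac{\Delta_k^2}{r_k^2}\Big(\frac{h_k}{\delta_k}+\frac{h'_{k+1}}{\delta_{k+1}}\Big)\|\Pi_ky\|^2\le4\|y\|^2.
\]
So $\phi_i$ is convex, nonnegative and $4$-smooth, which implies $\|\nabla\phi_i\|^2\le8\phi_i$. Since $\phi_i(0)\le h_1'\Delta_0^2/\delta_1\le\rho^2$, it follows that $\phi_i(x)\le2\rho^2+4\|x\|^2$.

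Let $\phi$ be the mean of the $\phi_i$, and let $x^*=\sum_kr_ku_k$. Then $\|x^*\|\le\rho$ and $e_{k,i}(x^*)=\delta_k$. We use the tangent inequality
\[
\delta^{-1}(e-\delta/2)_+^2\ge e-3\delta/4,
\]
which is an equality at $e=\delta$ and has slack at least $\delta/4$ when $e\le\delta/2$. Apply it to every link and average over $i$. The linear terms telescope, so $\phi(x)\ge\Delta_0/4=\phi(x^*)$. Moreover,
\begin{equation}\label{gap}
e_{M+1,i}(x)\le\delta_{M+1}/2\quad\Longrightarrow\quad\phi(x)-\phi(x^*)\ge\Delta_M/4,
\end{equation}
where $e_{M+1,i}$ does not depend on $i$.

We next make distant queries useless. Let $q(x)=8\|x\|^2-9\rho^2$. Let $\chi(a)$ equal $0$ for $a\le0$, $a^2/(2\rho^2)$ for $0\le a\le\rho^2$, and $a-\rho^2/2$ for $a\ge\rho^2$. Set
\[
f_i=q+\chi(\phi_i-q).
\]
The map $(a,a')\mapsto a'+\chi(a-a')$ is convex and nondecreasing in both arguments, so $f_i$ is convex. We have $f_i\ge\phi_i-\rho^2/2$, with equality for $\|x\|\le\rho$. Hence $x^*$ minimizes $f$, and \eqref{gap} also holds for $f$.

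For $\|x\|\ge2\rho$ we have $f_i(x)=q(x)\ge23\rho^2$. Since $\rho^2\ge\Delta_0$, such points also have error at least $\Delta_M/4$. On the ball of radius $2\rho$ we have $\|\nabla\phi_i-\nabla q\|\le12\rho+32\rho$. Thus $\nabla f_i=\chi'\nabla\phi_i+(1-\chi')\nabla q$ is Lipschitz with constant $16+44^2\le2000$. The rescaled functions
\[
x\mapsto\frac{LR^2}{2000\rho^2}f_i(\rho x/R)
\]
satisfy A1--A3 with $l\equiv0$. Below we work in the unscaled coordinates.

\paragraph{The ideal run.}
We compare the true run of an algorithm with an ideal run that uses the same randomness. The ideal oracle keeps a \emph{frontier} $k$, initially $1$. It answers a step using $f_i$ with all links beyond $k$ deleted from $\phi_i$. If $k\le M$, it also discloses hidden vectors as follows.
\begin{itemize}
\item If link $k$ is sparse and some named index lies in $S_k$, it discloses $u_k$, and the link is \emph{passed}.
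\item If link $k$ is dense, it discloses $u_{k,\,i\bmod h_k}$ for each named $i$. Once more than $\beta_k$ of these vectors are disclosed, it discloses all of them, and the link is passed.
\end{itemize}
When a link is passed, the frontier increases by one for the next step. A step therefore passes at most one link, even if it is a checkpoint. Every answer involves only vectors disclosed by the end of its step.

\begin{lemma}\label{lem:chain}
Fix a chain satisfying \eqref{conditions}, and bounds on the number of steps and of points per step. For sufficiently large $d$, every algorithm satisfies the following.
\begin{enumerate}
\item[(a)] Outside an event of probability $1/4$, if the ideal run does not pass link $M$, then the true output has error at least $LR^2\Delta_M/(8000\rho^2)$ on the rescaled instance.
\item[(b)] Let link $k$ be sparse. Condition on the algorithm's randomness, the hidden vectors and the sets of earlier links. The probability that the ideal run passes link $k$ after naming at most $B$ indices at that frontier is at most $B/h_k$.
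\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose $\eta>0$ so small that inner products of size at most $\eta$ with undisclosed vectors contribute less than $\delta_k/4$ to every $e_{k,i}$. Let $d_0$ be the number of hidden vectors. Given the ideal history, each undisclosed vector is uniform on the unit sphere orthogonal to the disclosed ones. Its inner product with a query of norm at most $2\rho$ has mean square at most $4\rho^2/(d-d_0)$. Treat the output as one more query. For large $d$, Chebyshev's inequality and a union bound show that all these inner products have size at most $\eta$ with probability at least $3/4$.

Work on this event. Let $x$ be a query with $\|x\|\le2\rho$ made at frontier $k$. If link $k$ is dense, its previously disclosed vectors contribute at most
\[
\frac{\Delta_k}{r_k}\cdot2\rho\sqrt{\beta_k/h_k}\le\frac{2\rho\sqrt{\beta_k\delta_k}}{h_k}\le\frac{\delta_{k+1}}4
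\]
to $e_{k+1,i}(x)$. All other hidden vectors that occur in links beyond $k$ are undisclosed. Hence $e_{k',i}(x)<\delta_{k'}/2$ for all $k'>k$ and all $i$, and the deleted links vanish near $x$. For $\|x\|>2\rho$ both oracles answer with $q$. By induction the two runs coincide. If the final frontier is at most $M$, the output either has norm above $2\rho$ or satisfies the hypothesis of \eqref{gap}. Rescaling gives the claim.

(b) Until a named index lies in $S_k$, the ideal answers do not depend on $S_k$. Under the conditioning, the indices named up to and including that step therefore follow a fixed sequence. Each lies in $S_k$ with probability $1/h_k$, and a union bound applies.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\paragraph{Phases.}
Follow the minimizers in \eqref{recursion} backwards from $T$. This divides steps $2,\dots,T$ into segments $(s,t]$ with
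\[
\sqrt{1+B(s,t)}=(\alpha_t^2-\alpha_s^2)/\alpha_s.
\]
A segment consists of steps that name at most $B(s,t)$ indices in total, followed by one unrestricted closing step.

Group the segments into phases, starting with $a_0=1$. Phase $j$ begins where $\alpha^2=a_{j-1}$. It contains the following segments that end with $\alpha^2<64a_{j-1}$, called \emph{short}, and the next segment, called \emph{long}. The long segment ends at a value $a_j\ge64a_{j-1}$. The last phase $J$ has no long segment and may be empty. For it we put $a_J=64a_{J-1}\le64\alpha_T^2$. In phase $j$,
\begin{equation}\label{phase}
\sum_{\rm short}\sqrt{1+B}\le64\sqrt{a_{j-1}},\qquad B_{\rm long}\le\beta^{(j)}:=a_j^2/a_{j-1}.
\end{equation}

\paragraph{The chain.}
For $0\le j\le J$ let $\omega_j=2^{J-j}$ and $E_j=\omega_j^{-3}/a_j$. Then $E_{j-1}\ge8E_j$. Let $\rho=C\log(2\alpha_T)$ for a large absolute constant $C$. The chain starts with a sparse link of hardness $1$ from level $2E_0$ to level $E_0$. For each $j\in[J]$ we append three parts.
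\begin{enumerate}
\item A \emph{ruler} of $M_j$ sparse links from $E_{j-1}$ to $E_{j-1}/2$. Here $M_j$ is the least power of two that is at least $2560\,\omega_j\sqrt{a_{j-1}}$. Its $m$th link has hardness $2\cdot4^{\nu(m)}$, and the drops are proportional to the square roots of the hardnesses.
\item A dense link from $E_{j-1}/2$ to $2E_j$, with capacity $\beta^{(j)}$. Its hardness $h$ is the least power of two that is at least $2\rho\beta^{(j)}\omega_j^{3/2}$.
\item A \emph{buffer}: a sparse link of hardness $1$ from $2E_j$ to $E_j$.
\end{enumerate}
Take $n$ to be the largest hardness. The last buffer is link $M$, and $\Delta_M=1/a_J$.

We verify \eqref{conditions}. The dense link has drop $\delta\in[E_{j-1}/4,E_{j-1}/2]$, and the next drop is $E_j$. Hence
\[
8\rho\sqrt{\beta^{(j)}\delta}\big/E_j\le2\rho\beta^{(j)}\omega_j^{3/2}\le h,
\]
which is the second condition. The dense link contributes at most
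\[
E_{j-1}+16hE_j^2/E_{j-1}\le E_{j-1}+512\rho\,\omega_j^{-3/2}
\]
to the sum in the first condition. In ruler $j$, the square roots of the hardnesses sum to $W_j=\sqrt2M_j(1+\frac12\log M_j)$. The ruler therefore contributes at most
\[
4E_{j-1}W_j^2=\cO\big(\omega_j^{-1}\log^2(2\omega_j\alpha_T)\big).
\]
The remaining links contribute $\cO(\sum_jE_j)=\cO(1)$. The total is $\cO(\log^2(2\alpha_T)+\rho)$, with a constant independent of $C$. It is at most $\rho^2$ when $C$ is large.

\paragraph{Progress in a short segment.}
Consider a short segment of phase $j$ that names at most $B$ indices before its closing step. Let $k\ge0$ be minimal with $2^k\ge\sqrt{1+B}$. Mark the links of ruler $j$ whose positions are multiples of $2^k$. Each has hardness greater than $2B$.

Let $Y$ count the marked links that become the frontier after the segment starts and are passed before its closing step. Applying Lemma \ref{lem:chain}(b) to these links in turn gives $\Pr(Y\ge y)\le2^{-y}$, so $\E Y\le1$. Set aside the initial frontier and the link passed in the closing step. The other links of ruler $j$ passed in the segment are consecutive and include at most $Y$ marked ones. There are thus at most $(Y+1)2^k-1$ of them. The expected number of links of ruler $j$ passed in the segment is at most
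\[
2^{k+1}+1\le5\sqrt{1+B}.
\]
By \eqref{phase} and Markov's inequality, the short segments of phase $j$ pass all of ruler $j$ with probability at most $320\sqrt{a_{j-1}}/M_j\le1/(8\omega_j)$. These probabilities sum to at most $1/4$.

\paragraph{Conclusion.}
Suppose that none of these events occurs. We show by induction that no link of ruler $j$ has been passed when phase $j$ begins. This holds for $j=1$, since step $1$ passes only the initial link. After the short segments of phase $j$, its dense link has not been reached. By \eqref{phase}, the long segment cannot exceed the capacity of that link before its closing step. The closing step passes at most one link, so buffer $j$ is not passed in phase $j$. This completes the induction, and shows that link $M$ is never passed.

By Lemma \ref{lem:chain}(a), with probability at least $1/2$ the error is at least $LR^2/(8000a_J\rho^2)$. Since $a_J\le64\alpha_T^2$, averaging over the random instance proves the theorem. \qed

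\medskip
The logarithm in this proof comes only from the rulers. This gives the variant used in Corollary \ref{cor:anytime}.

\begin{lemma}\label{lem:jumps}
Let $a_0=1$ and $a_j\ge64a_{j-1}$ for $j\in[J]$. Suppose that $1=t_0<\dots<t_J=T$ and $B(t_{j-1},t_j)\le a_j^2/a_{j-1}$. Then Theorem \ref{thm:lower} holds with the lower bound $c_0LR^2/a_J$.
\end{lemma}

\begin{proof}
Let phase $j$ consist of the single long segment $(t_{j-1},t_j]$, and use the chain above with $M_j=1$. The sum in \eqref{conditions} is now $\cO(1+\rho)$, so $\rho$ can be an absolute constant. There are no short segments, and the concluding induction is unchanged.
\end{proof}

\section{Proof of Theorem \ref{thm:cost}}

\paragraph{Upper bound.}
Start from $o_0$ and run Algorithm \ref{alg:stage} with weights \eqref{weights} for $H=11,12,\dots$. Each stage starts from the previous output and uses an exact $\hat g$. Compute each estimate of level $k$ in one step of size $\min\{64\cdot4^k,n\}$, exactly if this size is $n$. Lemma \ref{lem:stage} and induction bound the error after stage $H$ by $\frac3{128}(\Gamma_{H-1}+\Gamma_H)\le\Gamma_H$.

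Level $k$ needs at most $2^{H-k}$ estimates, each of cost at most $8\kappa2^k$. Stage $H$ therefore costs at most $c(n)+8\kappa H2^H$. We reach $\Gamma_H\le\epsilon$ with $2^H=\cO(\sqrt Q\log Q)$. Summing over the stages gives the upper bound.

\paragraph{Lower bound.}
The two monotonicity assumptions on $c$ give
\begin{equation}\label{cost}
c(b')\ge c(b)\min\{1,b'/b\}\qquad\text{for all }b,b'\in[n].
\end{equation}
Suppose an algorithm has expected cost below $U/8$. Stop it before its cost would reach $U$, and in that case output $0$. By Markov's inequality this changes the output with probability at most $1/8$. The stopped algorithm takes at most $U/c(1)$ steps.

First take $U=c(n)/2$. In dimension one, let
\[
f_i(x)=\tfrac L2x^2-nLR\,\varsigma x\,\mathbf 1\{i=i^*\},
\]
with a uniform index $i^*$ and a uniform sign $\varsigma$. The minimizer is $\varsigma R$. By \eqref{cost}, the stopped algorithm names fewer than $n/2$ indices. With probability at least $1/4$ it misses $i^*$ and returns a point with $\varsigma\hat x\le0$, which has error at least $LR^2/2$. The original algorithm thus has expected error at least $LR^2/16>\epsilon$. Hence $C_{\rm comp}\ge c(n)/16$.

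Now let $b$ attain the maximum defining $\kappa$, and put $M=\lfloor\sqrt{Q/b}/800\rfloor$. If $M=0$, then $\kappa\sqrt Q\le800c(n)$ and we are done. Otherwise take $M$ sparse links with $\Delta_k=2M-k$ for $0\le k\le M$ and $|S_k|=\lceil n/b\rceil$. Their hardness lies in $[b/2,b]$, and \eqref{conditions} holds with $\rho^2=9bM^3$.

Let $U=Mc(b)/16$. Call a link \emph{cheap} if the ideal run passes it after naming at most $b/8$ indices at that frontier. By Lemma \ref{lem:chain}(b), the expected number of cheap links is at most $M/4$. By \eqref{cost}, every other passed link costs at least $c(b)/8$. Passing all $M$ links at cost below $U$ therefore requires more than $M/2$ cheap links, which has probability at most $1/2$.

Lemma \ref{lem:chain}(a) shows that the stopped algorithm has error at least $LR^2/(72000\,bM^2)$ with probability at least $1/4$. The original algorithm has such an error with probability at least $1/8$, so its expected error is at least $LR^2/(576000\,bM^2)>\epsilon$. Hence $C_{\rm comp}\ge Mc(b)/128=\Omega(\kappa\sqrt Q)$. \qed

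\end{document}
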